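# On the Sensitivity of Kernel Ridgeless Regression to Perturbations of the Grid: A 3/8 Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the inputs form an exact grid on the torus, interpolation with a translation-invariant kernel never amplifies label noise. We ask how far the inputs can move before such a guarantee is lost. On the circle the answer is $3/8$ of the grid spacing. If no point moves further, the error due to noise is at most an absolute constant times the noise variance, for every kernel with a monotone spectrum and every bandwidth. Earlier guarantees of this kind stop at Kadec's constant $1/4$. For displacements between $3/8$ and $1/2$ we determine the worst-case error of every such kernel up to constant factors, and it diverges for the Gaussian and Cauchy kernels. In two or more dimensions the threshold for these two kernels is zero. There, independent jitter of size $\alpha$ amplifies the noise by at least a constant times $\alpha^{-2}$, down to exponentially small $\alpha$.

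## 1 Introduction

In fixed dimension, kernel machines that interpolate noisy labels are typically inconsistent [16, 4, 8]. The failure can be mild or severe. Following [13], overfitting is *tempered* if the excess risk stays bounded, and *catastrophic* if it diverges. For independent inputs, the Gaussian kernel with a fixed bandwidth is a standard example of the second kind [13, 15].

Beaglehole, Belkin and Pandit [2] computed the risk exactly for inputs on a grid, and used their formula to bound it from below. The same formula gives an upper bound: on the grid, noise of variance $\sigma^2$ contributes at most $\sigma^2$, however smooth the kernel is. This raises a question about the design. *How exact does the grid have to be?*

We let each point move by at most $\alpha<1/2$ grid spacings, so that the points remain well separated. Sampling theory suggests that the critical value is $1/4$, where Kadec's theorem [10] stops. We show that on the circle it is $3/8$, with the endpoint on the bounded side. For $\alpha>3/8$, the worst-case error with $N$ points is of order $\sigma^2(N/w)^{8\alpha-3}$, where $w$ is an explicit width determined by the kernel spectrum. For a fixed Gaussian or Cauchy kernel this is $\sigma^2N^{8\alpha-3}$.

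The main body treats $d=1$. Appendix E shows that for $d>1$ no positive displacement is safe for these two kernels.

Off the grid, the kernel matrix is no longer diagonal in the Fourier basis. In place of an exact formula, we compare every singular value of the kernel interpolation operator with those of trigonometric interpolation. The comparison uses only the minimum-norm property and the monotonicity of the spectrum.

**Related work.** Lyubarskii and Madych [12] for splines, and Schlumprecht and Sivakumar [18] for Gaussians, proved that interpolation is bounded uniformly in the flat limit when the nodes generate a Riesz basis of exponentials. Bouchot and Hamm [3] treat noise and jitter under the same hypothesis. An arbitrary perturbation of the grid is guaranteed to satisfy it only for $\alpha<1/4$ [10, 11]. Periodic versions of Kadec's theorem appear in [14, 20].

For $1/4<\alpha<1/2$, Austin and Trefethen [1] conjectured that trigonometric interpolation has $L^2$ operator norm $O(N^{4\alpha-1})$. Chen, Lin and Zhang [5] prove a bound with essentially this exponent. The operator norm measures the worst noise vector and diverges throughout this range. Independent noise is governed by all the singular values together. Xu and Shen [19] study this averaged error for trigonometric models with random nodes, including small random jitter.

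For finitely many nodes in several variables, Cartesian grids are known to be exceptional for the flat limit of kernel interpolation [6, 17]. Our result for $d>1$ is a quantitative, large-sample effect of that degeneracy.

## 2 Problem setup

**Notation.** The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries the uniform probability measure, and $\|f\|$ is the $L^2$ norm. For $x\in\mathbb T$, $|x|$ is the distance to $0$. We write $\phi_k(x)=e^{\mathrm ik\cdot x}$ and $f=\sum_kF[k]\phi_k$. The space $\mathcal P_D$ is spanned by the $\phi_k$ with $|k|\le D$, and $P_{\ge a}$ is the projection onto the frequencies $|k|\ge a$.

Vectors in $\mathbb C^n$ have the norm $\|y\|_n^2=\frac1n\sum_j|y_j|^2$. Singular values are $s_1\ge s_2\ge\cdots$. We use Weyl's inequality $s_{r+r'-1}(A+B)\le s_r(A)+s_{r'}(B)$, and the fact that $s_r(A)$ is at most the norm of $A$ on any subspace of codimension less than $r$. Except in Appendix E, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$.

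**Nonparametric regression.** The design $X=\{x_j\}$ consists of $n$ distinct points, and $Rf=(f(x_j))_j$. The labels are $y=Rf^*+\xi$, where the $\xi_j$ are independent and centered with variance $\sigma^2$.

**Kernel interpolation.** For an RKHS $\mathcal H$, let $Ty$ be the function of least $\mathcal H$-norm with $RTy=y$. We regard $T$ as a linear map from $\mathbb C^n$ to $L^2$. Then
$$\mathbb E\|Ty-f^*\|^2=\|TRf^*-f^*\|^2+\mathcal E^{\rm noisy},\qquad \mathcal E^{\rm noisy}:=\mathbb E\|T\xi\|^2=\frac{\sigma^2}n\sum_rs_r(T)^2.\tag{2.1}$$
As in [2], we call $\mathcal E^{\rm noisy}$ the averaged noisy estimation error.

**Hardy's lemma.** Let $\mu,\mu'$ be finite measures on $(-\infty,b]$ with $\mu((-\infty,t])\le\mu'((-\infty,t])$ for all $t\le b$. Then $\int u\,d\mu\le\int u\,d\mu'$ for every nonnegative nonincreasing $u$. This follows by integrating over the level sets of $u$.

## 3 Model

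**Data design (perturbed grid on the unit circle).** As in [2], the resolution $N$ is even, and $n=N$. Put $\nu=N/2$ and $t_j=2\pi j/N$. An *$\alpha$-perturbed grid* is a design
$$x_j=t_j+\frac{2\pi}N\delta_j,\qquad|\delta_j|\le\alpha<\tfrac12,\qquad j=0,\dots,N-1.$$
The point $x_j$ lies in the cell $E_j=[t_j-\pi/N,\,t_j+\pi/N]$. Summing the inequality $|g(x_j)|^2\le\frac N{2\pi}\int_{E_j}|g|^2+2\int_{E_j}|gg'|$ gives the Sobolev–Gallagher bound
$$\|Rg\|_N^2\le\|g\|^2+\tfrac{4\pi}N\|g\|\,\|g'\|.\tag{3.1}$$
It holds for any choice of one point in each cell.

**Translation-invariant kernels.** We take $K(x,x')=\sum_kG[k]\phi_k(x-x')$, with $G[k]=G[-k]>0$ summable. Thus $\|f\|_{\mathcal H}^2=\sum_k|F[k]|^2/G[k]$. The kernel may depend on $N$ and $X$, but not on the labels. With bandwidth parameter $M$, the examples of [2] are
$$G[k]=e^{-k^2/M^2}\ \text{(Gaussian)},\qquad e^{-|k|/M}\ \text{(Cauchy)},\qquad(1+k^2/M^2)^{-1}\ \text{(Laplace)}.$$
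On the exact grid, [2] proves
$$\mathcal E^{\rm noisy}=\frac{\sigma^2}N\sum_{l=0}^{N-1}\frac{\sum_mG[l+mN]^2}{\big(\sum_mG[l+mN]\big)^2},$$
together with the analogous formula in every dimension. Each ratio is at most $1$, so $\mathcal E^{\rm noisy}\le\sigma^2$.

## 4 Main result: The threshold is 3/8

We make one assumption on the kernel.

**Assumption 1 (Monotone spectrum).** $G[0]\ge G[1]\ge G[2]\ge\cdots$.

An $\alpha$-perturbed grid is also $\alpha'$-perturbed for $\alpha'>\alpha$. So from now on we fix $3/8\le\alpha<1/2$ and put
$$\beta=4\alpha-1\in[\tfrac12,1),\qquad\rho(t)=\max\{(t/N)^\beta,\ t/N\}.$$
Note that $\sqrt2\,\rho(t)\le\rho(2t)\le2\rho(t)$. Extend the spectrum to real $t\ge0$ by $G(t)=G[\lfloor t+\frac12\rfloor]$.

**Definition 4.1 (Transition width).** For $m>0$, let
$$\Gamma_+(m)=\int_m^\infty G(\nu+t)\,d\rho(t),\qquad\Gamma_-(m)=\int_m^\nu\frac{d\rho(t)}{G(\nu-t)},$$
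with $\Gamma_-(m)=0$ for $m\ge\nu$. The transition width $w$ is the unique solution in $(0,\nu)$ of
$$\Gamma_+(w)\,\Gamma_-(w)=\rho(w)^2.\tag{4.1}$$

Existence and uniqueness hold because the left side decreases continuously to zero, while the right side increases from zero. In the examples, $w$ is roughly the number of frequencies near $N/2$ over which $G$ drops by a constant factor.

**Proposition 4.2.** We always have $w\ge1/8$. For $M\le N$, the Gaussian kernel has $w\asymp\max\{1,M^2/N\}$ and the Cauchy kernel has $w\asymp\max\{1,M\}$. For $M\ge N$ both have $w\asymp N$. The Laplace kernel has $w\asymp N$ for all $M$.

The proof is in Appendix D. The following theorems are our main results for $d=1$.

**Theorem 4.3 (Bounded error up to 3/8).** There is an absolute constant $C$ such that
$$\mathcal E^{\rm noisy}\le C\sigma^2$$
for every even $N$, every $\frac38$-perturbed grid, and every kernel satisfying Assumption 1.

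**Theorem 4.4 (Exact order beyond 3/8).** Let $3/8\le\alpha<1/2$. For every even $N$ and every kernel satisfying Assumption 1,
$$\sigma^2+\sup_X\mathcal E^{\rm noisy}\asymp\sigma^2\,(N/w)^{8\alpha-3},$$
where $X$ ranges over the $\alpha$-perturbed grids. For $M\le N$, the right side has the following order.

| Kernel | Worst-case order |
|---|---|
| Gaussian | $\sigma^2\min\{N,(N/M)^2\}^{8\alpha-3}$ |
| Cauchy | $\sigma^2\min\{N,N/M\}^{8\alpha-3}$ |
| Laplace | $\sigma^2$ |

**Theorem 4.5 (The bias has no threshold).** Suppose that Assumption 1 holds and that $f^*$ lies in the Sobolev space $H^1(\mathbb T)$. On every $\alpha$-perturbed grid,
$$\|TRf^*-f^*\|\lesssim\|f^*\|_{H^1}.$$
For a fixed kernel, the left side tends to zero as $N\to\infty$, uniformly over these grids.

Thus for $\alpha\le3/8$ and $f^*\in H^1$, no choice of bandwidth makes overfitting catastrophic. For every $\alpha>3/8$ and every bandwidth sequence $M=o(N)$, Gaussian and Cauchy interpolation are catastrophic on some $\alpha$-perturbed grids, whatever the target.

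**Remark 4.6 (Note on Assumption 1).** The proofs use only that $T$ is linear, interpolates, and minimizes the $\mathcal H$-norm up to a constant factor. They therefore cover spectra that are within a constant factor of a monotone sequence, with constants depending on that factor. This includes the monotonic boundedness condition of [2].

**Remark 4.7 (Where 3/8 comes from).** The following picture is made precise in Appendix C.4. Shift alternate blocks of about $L$ points to the left and to the right, as in Levinson's example [11]. A unit error where two blocks are pushed together produces a peak of height $L^{4\alpha-1}$ where two blocks are pulled apart. About one label in $L$ is this influential, so the averaged squared effect is $L^{2(4\alpha-1)-1}=L^{8\alpha-3}$.

## 5 Decomposition of the interpolation operator

We write $T=I+(T-I)$, where $I$ is trigonometric interpolation. The two terms are linked through interpolation operators $I_m$ that may use $m$ frequencies beyond $\nu$.

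**Lemma 5.1 (Localized interpolation).** There are linear maps $I_m:\mathbb C^N\to\mathcal P_{\nu+m}$ for $m\ge1/8$, piecewise constant in $m$, with the following properties. Put $I=I_{1/8}$.

(a) $RI_my=y$, and $I_mRg=g$ for $g\in\mathcal P_{\nu-m}$. Also $\operatorname{rank}(I-I_m)\le2m+1$.

(b) For $t\ge m$, $\ \|P_{\ge\nu-t}I_my\|^2\lesssim\rho(t)\rho(m)^{-2}\|y\|_N^2$. In particular, $\|I_m\|\lesssim1/\rho(m)$ for $m\le\nu$.

(c) For $m\le\nu$, $t\ge m$ and $g\in\mathcal P_{\nu+t}$, $\ \|I_mRg\|^2\lesssim\rho(t)\rho(m)^{-2}\|g\|^2$.

**Lemma 5.2 (Trigonometric interpolation).**

(a) $s_r(I)\lesssim(N/r)^\beta$ for $1\le r\le N$.

(b) If $\alpha=3/8$, then $\sum_rs_r(I)^2\lesssim N$.

(c) There is $c_0>0$ such that, for each integer $2\le q\le c_0N$, some $\alpha$-perturbed grid has $s_{q-1}(I)\gtrsim(N/q)^\beta$.

At $\alpha=3/8$, summing (a) would only give $N\log N$. Parts (b) and (c) say that a design can attain (a) at any one scale, but not at many scales at once.

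At scale $m$, we split $f=f^{\rm low}+f^{\rm mid}+f^{\rm high}$ into the frequencies $|k|<\nu-2m$, $\ \big||k|-\nu\big|\le2m$, and $|k|>\nu+2m$.

**Lemma 5.3 (Energy and remainder).** Under Assumption 1:

(a) $\|(I_my)^{\rm low}\|_{\mathcal H}^2\lesssim\Gamma_-(m)\rho(m)^{-2}\|y\|_N^2$ for $m\ge1/8$.

(b) $\|Ty\|_{\mathcal H}^2\lesssim\|y\|_N^2/\Gamma_+(w)$.

(c) For $1/8\le m\le\nu$ and $f\in\mathcal H$,
$$\|f-I_mRf\|^2\lesssim\frac{\|P_{\ge\nu-m}f^{\rm mid}\|^2}{\rho(m)}+\frac{\Gamma_+(m)}{\rho(m)^2}\|f\|_{\mathcal H}^2.$$

**Lemma 5.4 (Comparison).** Under Assumption 1, for $1\le r\le N$,
$$\|T\|\lesssim(N/w)^\beta,\qquad s_r(T-I)\lesssim(N/r)^\beta(w/r)^\beta.$$

The extra factor $(w/r)^\beta$ is what transfers both the endpoint bound and the lower bound from $I$ to $T$. Appendix A derives the theorems from these lemmas, which are proved in Appendices B and C.

## 6 Discussion and Outlook

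Between $1/4$ and $3/8$, interpolation can be badly conditioned and still have bounded risk, because independent noise puts little energy in the few unstable directions. Beyond $3/8$, well-separated points no longer prevent catastrophic overfitting. By Theorem 4.4, the worst-case error then stays bounded exactly when the transition width is of order $N$.

We have not computed the constant in Theorem 4.3. We also do not treat bandwidths selected from the labels.

**The role of dimension.** On the circle, the lowest frequencies are the ones that the grid can distinguish. For $d>1$, the grid distinguishes a cube of frequencies, while a radial kernel prefers a ball. On the exact grid, some functions with frequencies in the ball vanish at every input, so the interpolant uses the corners of the cube instead. After a perturbation of size $\alpha$, these functions take values of order $\alpha$ at the inputs. A smooth kernel then prefers to use them, with coefficients of order $1/\alpha$. Appendix E turns this into a lower bound. Whether independent jitter of a *fixed* size makes the error diverge for $d>1$ is left open.

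# Appendices

## A Proof of main result ($d=1$)

**Proof of Theorem 4.3 and of the upper bound in Theorem 4.4.** We have
$$s_{2r}(T)\le s_{2r-1}(T)\le\min\{\|T\|,\ s_r(I)+s_r(T-I)\}.$$
Use the first bound for $r\le w$ and the second for $r>w$. Since $4\beta\ge2$, Lemma 5.4 gives
$$\sum_rs_r(T)^2\lesssim w(N/w)^{2\beta}+\sum_{r>w}s_r(I)^2.$$
If $\alpha=3/8$, then $\beta=1/2$. The first term equals $N$, and the second is $O(N)$ by Lemma 5.2(b). If $\alpha>3/8$, then $2\beta>1$, and the second term is $O(w(N/w)^{2\beta})$ by Lemma 5.2(a). Now apply (2.1), noting that $2\beta-1=8\alpha-3$ and $w\le N$. ∎

**Proof of the lower bound in Theorem 4.4.** Let $r=\lceil Aw\rceil$, where the constant $A\geq1$ is chosen below. Since $w\ge1/8$, we have $r\le(A+8)w$. If $2r>c_0N$, then $N/w$ is bounded and the term $\sigma^2$ suffices.

Otherwise take the design of Lemma 5.2(c) with $q=2r$. By Weyl's inequality and Lemma 5.4,
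$$s_r(T)\ge s_{2r-1}(I)-s_r(T-I)\ge(c-CA^{-\beta})(N/r)^\beta,$$
where $c,C>0$ depend only on $\alpha$. Choose $A$ with $CA^{-\beta}\le c/2$. Then
$$\mathcal E^{\rm noisy}\ge\sigma^2\frac rN\,s_r(T)^2\gtrsim\sigma^2(N/w)^{2\beta-1}.\qquad∎$$

**Proof of Theorem 4.5.** Let $g\in\mathcal P_{\nu/2}$ and $f=TRg$. Then $I_{\nu/2}Rf=g$, so Lemma 5.3(c) gives
$$\|f-g\|^2\lesssim\big(G(\nu/2)+\Gamma_+(\nu/2)\big)\|f\|_{\mathcal H}^2.\tag{A.1}$$
By minimality, $\|f\|_{\mathcal H}^2\le\|g\|_{\mathcal H}^2\le\|g\|^2/G(\nu/2)$. If $w\le\nu/2$, then Lemma 5.3(b) and (3.1) also give $\|f\|_{\mathcal H}^2\lesssim\|g\|^2/\Gamma_+(\nu/2)$. Hence $\|f\|\lesssim\|g\|$. If $w>\nu/2$, the same conclusion follows from $\|T\|\lesssim1$.

Now write $f^*=g+v$, where $g$ is the projection onto $\mathcal P_{\nu/2}$. By (3.1), $\|Rv\|_N\lesssim N^{-1}\|f^*\|_{H^1}$, while $\|T\|\lesssim N^\beta\le N$. This proves the bound.

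For a fixed kernel, $G(\nu/2)\to0$ and $\Gamma_+(\nu/2)\lesssim N^{-1}\sum_kG[k]\to0$. So (A.1) and $\|f\|_{\mathcal H}\le\|g\|_{\mathcal H}$ give convergence for every trigonometric polynomial. These are dense in $H^1$, and the bound just proved extends the convergence to all of $H^1$. ∎

## B Comparison with trigonometric interpolation

### B.1 Energy and remainder: Proof of Lemma 5.3

For a function $f$, let $\mu_f$ be the measure on $(-\infty,\nu]$ that places mass $|F[k]|^2$ at $\nu-|k|$ for each $k$. Then
$$\mu_f((-\infty,t])=\|P_{\ge\nu-t}f\|^2,\qquad\|f\|_{\mathcal H}^2=\int\frac{d\mu_f(t)}{G(\nu-t)}.\tag{B.1}$$
The integrand is nonincreasing in $t$. In (a) and (b) we normalize $\|y\|_N=1$.

**(a)** Let $f=(I_my)^{\rm low}$. The measure $\mu_f$ vanishes on $(-\infty,2m]$. For $t\ge2m$ we have $\rho(t)\lesssim\rho(t)-\rho(m)$, so Lemma 5.1(b) gives
$$\mu_f((-\infty,t])\lesssim\rho(m)^{-2}\big(\rho(t)-\rho(m)\big).$$
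Apply Hardy's lemma, with $\mu'$ a multiple of $d\rho$ restricted to $[m,\nu]$.

**(b)** We compare $Ty$ with an average of the interpolants $I_my$. For $b>w$, put
$$Z=\int_w^bG(\nu+m)\,d\rho(m),\qquad d\theta(m)=Z^{-1}G(\nu+m)\,d\rho(m),\qquad p=\int_w^bI_my\,d\theta(m).$$
Then $Rp=y$, so $\|Ty\|_{\mathcal H}\le\|p\|_{\mathcal H}$. Split each $I_my$ at its own scale $m$. Its high part is zero. By (a) and (4.1), its low part has squared $\mathcal H$-norm
$$\lesssim\Gamma_-(w)\rho(w)^{-2}=1/\Gamma_+(w).$$
The same bound holds for the average of the low parts.

The middle part $e_m$ lies in $\mathcal P_{\nu+m}$, and $\|e_m\|^2\lesssim1/\rho(m)$ by Lemma 5.1(b). Hence for $m\le m'$,
$$|\langle e_m,e_{m'}\rangle_{\mathcal H}|\lesssim\frac1{G(\nu+m)\sqrt{\rho(m)\rho(m')}}.$$
It follows that
$$\Big\|\int e_m\,d\theta\Big\|_{\mathcal H}^2\lesssim\frac1{Z^2}\int_w^b\frac{G(\nu+m')}{\sqrt{\rho(m')}}\int_0^{m'}\frac{d\rho(m)}{\sqrt{\rho(m)}}\,d\rho(m')=\frac2Z.$$
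Let $b\to\infty$, so that $Z\to\Gamma_+(w)$.

**(c)** The operator $\mathrm{Id}-I_mR$ vanishes on $\mathcal P_{\nu-m}$. It also satisfies the bound of Lemma 5.1(c), because $\rho(t)\rho(m)^{-2}\ge1$ there. Taking $t=2m$ handles $f^{\rm low}+f^{\rm mid}$.

Write $f^{\rm high}=\sum_{l\ge1}f_l$, where $f_l$ has frequencies $2^lm<|k|-\nu\le2^{l+1}m$. The series converges in $\mathcal H$, and hence uniformly. Since $\|f_l\|^2\le G(\nu+2^lm)\|f_l\|_{\mathcal H}^2$, the triangle and Cauchy–Schwarz inequalities give
$$\|(\mathrm{Id}-I_mR)f^{\rm high}\|^2\lesssim\rho(m)^{-2}\|f\|_{\mathcal H}^2\sum_{l\ge1}\rho(2^{l+1}m)\,G(\nu+2^lm).$$
The $l$th term is $\lesssim\int_{2^{l-1}m}^{2^lm}G(\nu+t)\,d\rho(t)$. So the sum is $\lesssim\Gamma_+(m)$. ∎

### B.2 Singular values: Proof of Lemma 5.4

*The operator norm.* Let $\|y\|_N=1$ and $f=Ty$, and put
$$\lambda=\inf_{w\le m\le\nu}\|P_{\ge\nu-m}f\|^2/\rho(m).$$
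By (B.1) and Hardy's lemma, $\|f\|_{\mathcal H}^2\ge\lambda\,\Gamma_-(w)$. Write $f=I_my+(f-I_mRf)$, apply Lemmas 5.1(b) and 5.3(c), and take the infimum over $m\in[w,\nu]$. This gives
$$\|f\|^2\lesssim\frac1{\rho(w)^2}+\Big(\frac1{\Gamma_-(w)}+\frac{\Gamma_+(w)}{\rho(w)^2}\Big)\|f\|_{\mathcal H}^2.$$
The two terms in parentheses are equal by (4.1). Lemma 5.3(b) now yields $\|f\|\lesssim1/\rho(w)=(N/w)^\beta$.

*Case 1, $r<50w$.* By Lemma 5.2(a), $s_r(T-I)\le\|T\|+s_r(I)\lesssim(N/r)^\beta$. This suffices because $w/r>1/50$.

*Case 2, $r\ge50w$.* Put $m=r/50\in[w,\nu]$. Consider the vectors $y$ with $(Ty)^{\rm mid}=(Iy)^{\rm mid}=0$ at scale $m$. They form a subspace of codimension at most $4(4m+1)\le48m<r$.

For such a $y$, the function $p=Iy\in\mathcal P_\nu$ equals its low part. By Lemma 5.1(a), $p=I_mRp=I_my$. So minimality and Lemma 5.3(a) give, for $f=Ty$,
$$\|f\|_{\mathcal H}^2\le\|p\|_{\mathcal H}^2\lesssim\Gamma_-(m)\rho(m)^{-2}\|y\|_N^2.$$
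Since $f-p=f-I_mRf$ and $f^{\rm mid}=0$, Lemma 5.3(c) yields
$$\|(T-I)y\|^2\lesssim\frac{\Gamma_+(m)\Gamma_-(m)}{\rho(m)^4}\|y\|_N^2\le\frac{\rho(w)^2}{\rho(m)^4}\|y\|_N^2.$$
Finally, $\rho(w)/\rho(m)^2\asymp(N/r)^\beta(w/r)^\beta$. ∎

## C Trigonometric interpolation on a perturbed grid

### C.1 The nodal polynomial

Let $S(\zeta)=\prod_j2\sin\frac{\zeta-x_j}2$, a real element of $\mathcal P_\nu$. We compare $|S|$ with the exponential of a conjugate function. This device comes from the Helson–Szegő approach to Kadec's theorem [9, 14].

Let $\delta:\mathbb T\to[-\alpha,\alpha]$ be any measurable function with mean $\delta_j$ on each cell $E_j$. For $\operatorname{Im}\zeta>0$, define
$$h(\zeta)=\frac{\mathrm i}2\int_{-\pi}^\pi\frac{e^{\mathrm it}+e^{\mathrm i\zeta}}{e^{\mathrm it}-e^{\mathrm i\zeta}}\,\delta(t)\,dt,\qquad W=e^{2\operatorname{Re}h},\qquad W_0(x)=W(x+\mathrm i/N).$$
For an interval $A$ with midpoint $x_A$, put $\zeta_A=x_A+\mathrm i|A|$.

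**Lemma C.1.**

(a) $|S(x\pm\mathrm i\eta)|^2\asymp e^{N\eta}\,W(x+\mathrm i\eta)$ for $\eta\ge1/N$.

(b) $|\nabla\log W(\zeta)|\le2/\operatorname{Im}\zeta$, and $W(x+\mathrm i\eta)\lesssim(1+|x-x'|/\eta)^4\,W(x'+\mathrm i\eta)$.

(c) $\int_AW(x+\mathrm i\eta)^{\pm1}dx\lesssim|A|\,(|A|/\eta)^\beta\,W(\zeta_A)^{\pm1}$ for $0<\eta\le|A|$.

*Proof.* (a) Put $z=e^{\mathrm ix-\eta}$ and $\varphi(t)=\log|1-ze^{-\mathrm it}|$. Then $\log|S(x\pm\mathrm i\eta)|=\nu\eta+\sum_j\varphi(x_j)$. Moreover,
$$\sum_j\varphi(t_j)=\log|1-z^N|=O(1),\qquad\int\varphi'\delta=\operatorname{Re}h(x+\mathrm i\eta),\qquad\int|\varphi''|\le\int\frac{|z|\,dt}{|e^{\mathrm it}-z|^2}\le\frac\pi\eta.$$
By the mean value theorem, $\varphi(x_j)-\varphi(t_j)=\varphi'(\theta_j)\int_{E_j}\delta$ for some $\theta_j\in E_j$. This differs from $\int_{E_j}\varphi'\delta$ by at most $\frac\pi N\int_{E_j}|\varphi''|$. The total error is at most $\pi^2/(N\eta)\le\pi^2$.

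(b) The function $\operatorname{Im}h$ is $\pi$ times the Poisson extension of $\delta$, so $|\operatorname{Im}h|\le\pi\alpha$. Hence $\Phi=e^{h/(2\alpha)}$ and $1/\Phi$ have nonnegative real part, and $W=|\Phi|^{4\alpha}$. The Schwarz–Pick lemma gives $|\Phi'/\Phi|\le1/\operatorname{Im}\zeta$, which proves the gradient bound. For the second claim, integrate it along the path that rises to height $\eta+|x-x'|$, crosses, and descends.

(c) After an affine change of variable, we may assume $A=[-\frac12,\frac12]$ and $\zeta_A=\mathrm i$. The Herglotz representation reads
$$\Phi(\zeta)=\mathrm i\operatorname{Im}\Phi(\mathrm i)-\mathrm i\int_{\mathbb R\cup\{\infty\}}\Big(\zeta+\frac{1+\zeta^2}{u-\zeta}\Big)d\mu(u),$$
where $\mu\ge0$ has total mass $\operatorname{Re}\Phi(\mathrm i)$. Let $p=4\alpha=1+\beta$. On $A+\mathrm i\eta$, the integrand has $L^p$ norm $\lesssim\eta^{1/p-1}$, uniformly in $u$. Minkowski's inequality gives $\int_A|\Phi(x+\mathrm i\eta)|^pdx\lesssim\eta^{-\beta}|\Phi(\mathrm i)|^p$. The same argument applies to $1/\Phi$. ∎

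To pass to the real line, use the identity
$$|S(x+\mathrm i/N)|^2=\prod_j\Big(4\sin^2\frac{x-x_j}2+4\sinh^2\frac1{2N}\Big).$$
Dropping a $\sinh$ term decreases its factor. The nodes are $2\pi(1-2\alpha)/N$-separated. So dropping the $\sinh$ terms for all nodes at distance $\gtrsim1/N$ from $x$ changes the product by a bounded factor. Therefore
$$|S'(x_j)|\asymp N\,W_0(x_j)^{1/2},\qquad|S(a)|\asymp W_0(a)^{1/2}\ \text{ at each cell endpoint }a.\tag{C.1}$$
Define the Lagrange functions
$$\ell_j(x)=\frac{S(x)}{2S'(x_j)}\cot\frac{x-x_j}2\in\mathcal P_\nu.$$
Dropping all the $\sinh$ terms except the $j$th, and using (C.1) and Lemma C.1(b), gives
$$|\ell_j(x)|^2\lesssim\frac{W_0(x)}{W_0(x_j)}\,(1+N|x-x_j|)^{-2}\lesssim(1+N|x-x_j|)^2.\tag{C.2}$$

For $g\in\mathcal P_{\nu-1}$ we have $g=\sum_jg(x_j)\ell_j$. Indeed, the difference divided by $S$ is entire and periodic, with opposite finite limits at $\pm\mathrm i\infty$. It therefore vanishes.

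### C.2 Localized interpolation: Proof of Lemma 5.1

We damp the Lagrange functions at the price of a slightly higher degree, which is a classical device (see [7]). For $q\in\{1,2,4,\dots\}$, let
$$\kappa_q(u)=\Big(\frac{\sin(qu/2)}{q\sin(u/2)}\Big)^4\in\mathcal P_{2(q-1)},\qquad J_qy(x)=\sum_jy_j\,\ell_j(x)\,\kappa_q(x-x_j).$$
Set $I_m=J_q$, where $q$ is the largest power of two with $2(q-1)<m$. Then $q\asymp m$, and $I=J_1$.

**Part (a).** The interpolation property and the degree bound are immediate. If $g\in\mathcal P_{\nu-m}$, then $u\mapsto g(u)\kappa_q(x-u)$ lies in $\mathcal P_{\nu-1}$. Its Lagrange expansion, evaluated at $u=x$, gives $J_qRg(x)=g(x)$. Finally, $\cot(u/2)(1-\kappa_q(u))$ lies in $\mathcal P_{2(q-1)}$. So $J_1-J_q$ has range in $S\cdot\mathcal P_{2(q-1)}$, which has dimension at most $2m+1$.

**Fine scales.** Let $Q$ be the power of two in $(N/2,N]$. For $q\ge Q$, (C.2) gives $|\ell_j(x)\kappa_q(x-x_j)|\lesssim(1+q|x-x_j|)^{-3}$. The right side has sum $O(1)$ over $j$ and integral $O(1/q)$ over $x$. By Schur's test,
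$$\|J_qy\|^2\lesssim(N/q)\,\|y\|_N^2\qquad(q\ge Q).\tag{C.3}$$

**Coarse scales.** Put $D_q=J_q-J_{2q}$, and define
$$\|f\|_{(\eta)}^2=\sum_k|F[k]|^2e^{2(|k|-\nu)\eta}\asymp e^{-N\eta}\big(\|f(\cdot+\mathrm i\eta)\|^2+\|f(\cdot-\mathrm i\eta)\|^2\big).$$
We claim that for every trigonometric polynomial $g$ and all $\eta,\eta'\in[1/N,1/q]$,
$$\|D_qRg\|_{(\eta)}\lesssim(q^2\eta\eta')^{-\beta/2}\,\|g\|_{(\eta')}.\tag{C.4}$$

The function $\psi(u)=\frac12\cot(u/2)(\kappa_q(u)-\kappa_{2q}(u))$ is a trigonometric polynomial. For $|\operatorname{Im}u|\le2/q$ and $|\operatorname{Re}u|\le\pi$, it satisfies $|\psi(u)|\lesssim q(1+q|u|)^{-4}$. This follows from the formula when $|u|\ge1/q$, and from the maximum principle otherwise. By the residue theorem, with each integral taken over one period,
$$D_qRg(\zeta)=S(\zeta)\sum_j\frac{g(x_j)}{S'(x_j)}\psi(\zeta-x_j)=\frac{S(\zeta)}{2\pi\mathrm i}\Big(\int_{\operatorname{Im}u=-\eta'}-\int_{\operatorname{Im}u=\eta'}\Big)\frac{g(u)}{S(u)}\,\psi(\zeta-u)\,du.$$
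Take $\zeta=x\pm\mathrm i\eta$. By Lemma C.1(a), it suffices to bound the operator on $L^2(\mathbb T)$ with kernel
$$W(x+\mathrm i\eta)^{1/2}\;q(1+q|x-u|)^{-4}\;W(u+\mathrm i\eta')^{-1/2}.$$
Cut $\mathbb T$ into $q$ equal arcs. Consider the block of two arcs $A,B$ at cyclic distance $l$. By Lemma C.1(c) and then (b), its squared Hilbert–Schmidt norm is
$$\lesssim(1+l)^{-8}(q^2\eta\eta')^{-\beta}\,\frac{W(\zeta_A)}{W(\zeta_B)}\lesssim(1+l)^{-4}(q^2\eta\eta')^{-\beta}.$$
Schur's test for the matrix of block norms proves (C.4).

**Part (b).** If $q\ge Q$, then $\rho(m)\asymp q/N$, and (C.3) suffices. Otherwise $\rho(m)\asymp(q/N)^\beta$, and
$$J_q=J_Q+\sum_{q\le q'<Q}D_{q'},\tag{C.5}$$
with $q'$ running over powers of two. The first term is handled by (C.3).

For the other terms, write $y=Rg$ with $g=J_Qy\in\mathcal P_{\nu+2N}$. Then $\|g\|_{(1/N)}\lesssim\|y\|_N$. Put $\tau=\min\{N,\max\{t,q'\}\}$. We have $\|P_{\ge\nu-t}f\|\le e\|f\|_{(1/\tau)}$ for every $f$, so (C.4) gives
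$$\|P_{\ge\nu-t}D_{q'}y\|\lesssim(N\tau/q'^2)^{\beta/2}\|y\|_N.$$
Since $\tau\le t+q'$ and $q\asymp m\le t$, these factors sum to $O((Nt/m^2)^{\beta/2})$. This is $O(\rho(t)^{1/2}/\rho(m))$.

**Part (c).** For $t\ge N$, combine $\|I_m\|\lesssim1/\rho(m)$ with the bound $\|Rg\|_N^2\lesssim(t/N)\|g\|^2$ from (3.1).

For $t\le N$, use (C.5), which applies because $m\le\nu$. Its first term is handled by (C.3) and (3.1). For the others, apply (C.4) with $\eta=1/N$ and $\eta'=1/\tau$. Since $\|f\|\le e\|f\|_{(1/N)}$ and $\|g\|_{(1/\tau)}\le e\|g\|$, we obtain the same sum as in part (b). ∎

### C.3 Upper bounds: Proof of Lemma 5.2(a) and (b)

**Part (a).** For $r\le3$, use $\|I\|\lesssim1/\rho(1/8)$. For $r\ge4$, the rank of $I-I_{r/4}$ is less than $r$. Hence $s_r(I)\le\|I_{r/4}\|\lesssim(N/r)^\beta$.

**Part (b).** Here $\beta=1/2$. By (C.2) and Lemma C.1(b),
$$\frac1N\sum_rs_r(I)^2=\sum_j\|\ell_j\|^2\lesssim N\iint\frac{W_0(x)}{W_0(u)}\,\frac{dx\,du}{(1+N|x-u|)^2}.$$
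Let $\mathcal D$ be the tree of dyadic arcs of lengths $2\pi,\pi,\dots,2\pi/Q$. Given $(x,u)$, let $A$ be the smallest arc of $\mathcal D$ that contains $x$ and has $|A|\ge|x-u|$. Then $1+N|x-u|\gtrsim N|A|$, and $u$ lies in the tripled arc $3A$. By Lemma C.1(b) and (c),
$$\int_{3A}W_0^{-1}\lesssim|A|\,(N|A|)^{1/2}/W(\zeta_A).$$
Therefore
$$\sum_j\|\ell_j\|^2\lesssim\Sigma:=\sum_{A\in\mathcal D}a_A,\qquad a_A:=(N|A|)^{-1/2}\int_A\frac{W_0(x)}{W(\zeta_A)}\,dx.$$
Lemma C.1(c) gives $a_A\lesssim|A|$, so each level of the tree contributes $O(1)$. We must show that all the levels together do so.

For a child $B$ of $A$, put $\Delta_B=\log W(\zeta_B)-\log W(\zeta_A)$. By Lemma C.1(b), $|\Delta_B|\lesssim1$, and so $e^{\Delta_B}\le2^{1/4}+C\Delta_B^2$. Summing over the two children of $A$,
$$a_A=2^{-1/2}\sum_Be^{\Delta_B}a_B\le2^{-1/4}\sum_Ba_B+C\sum_B|B|\,\Delta_B^2.$$
Add these inequalities over all $A$ that are not leaves. The leaves contribute $O(1)$, so
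$$(1-2^{-1/4})\,\Sigma\lesssim1+\sum_B|B|\,\Delta_B^2.$$

Let $U_B=\{x+\mathrm i\eta:|x-x_B|\le|B|,\ |B|/2\le\eta\le3|B|\}$. This box contains the disc of radius $|B|/2$ around each point of the segment $[\zeta_B,\zeta_A]$. The sub-mean-value inequality for $|h'|^2$ gives
$$|B|\,\Delta_B^2\lesssim\iint_{U_B}|h'|^2\,\eta\,dx\,d\eta.$$
The boxes have bounded overlap modulo $2\pi$. If $\hat\delta[k]$ denotes the Fourier coefficients of $\delta$, then $h'(\zeta)=-2\pi\sum_{k\ge1}k\,\hat\delta[k]e^{\mathrm ik\zeta}$. By Parseval's theorem,
$$\sum_B|B|\,\Delta_B^2\lesssim\int_0^\infty\!\!\int_{-\pi}^\pi|h'|^2\,\eta\,dx\,d\eta=2\pi^3\sum_{k\ge1}|\hat\delta[k]|^2\lesssim1.\qquad∎$$

### C.4 Lower bound: Proof of Lemma 5.2(c)

Take $\delta(t)=\alpha\operatorname{sign}(\sin qt)$, and let the $\delta_j$ be its means over the cells. Comparing imaginary parts and the values at $\mathrm i\infty$ gives
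$$h(\zeta)=2\alpha\log\frac{1+e^{\mathrm iq\zeta}}{1-e^{\mathrm iq\zeta}}.$$
For $0\le l<q$, let $a_l$ be a cell endpoint nearest to $2l\pi/q$, and let $b_l$ be a node nearest to $(2l+1)\pi/q$. For small $c_0$ these points are distinct. With $L=N/q$, we have $W_0(a_l)\asymp L^{1+\beta}$ and $W_0(b_l)\asymp L^{-1-\beta}$.

Let $\mathbf B_{ll'}$ be the value at $a_l$ of the Lagrange function of the node $b_{l'}$. Then
$$\mathbf B=\operatorname{diag}\big(S(a_l)\big)\;\mathbf C\;\operatorname{diag}\Big(\frac1{2S'(b_l)}\Big),\qquad\mathbf C_{ll'}=\cot\frac{a_l-b_{l'}}2.$$
Let $\mathbf C_0$ be the same cotangent matrix at the exact positions, whose differences are $\theta=(2l-2l'-1)\pi/q$. Since $e^{\mathrm iq\theta}=-1$,
$$\cot(\theta/2)=-\mathrm i\sum_{k=1}^{q-1}e^{\mathrm ik\theta}.$$
Thus the circulant matrix $\mathbf C_0$ has $q-1$ singular values equal to $q$.

The entries of $\mathbf C-\mathbf C_0$ are $O(N^{-1}|\theta|^{-2})$, so its absolute row and column sums are $O(q^2/N)$. For small $c_0$ it follows that $s_{q-1}(\mathbf C)\ge q/2$. By (C.1),
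$$s_{q-1}(\mathbf B)\gtrsim L^{(1+\beta)/2}\cdot q\cdot N^{-1}L^{(1+\beta)/2}=L^\beta.$$
Finally, $\mathbf B$ is a submatrix of $R'I$, where $R'$ samples at the $N$ cell endpoints. By (3.1), $R'$ has bounded norm on $\mathcal P_\nu$. Hence $s_{q-1}(I)\gtrsim L^\beta$. ∎

## D Special cases of kernels: Proof of Proposition 4.2

The function $G(t)$ is constant on $(\nu-\frac12,\nu+\frac12)$. If $w<\frac12$, then (4.1) gives $\rho(w)\ge\rho(\frac12)-\rho(w)$. So $w\ge2^{-1-1/\beta}\ge1/8$.

Similarly, suppose that $G(\nu+\lambda)\ge c\,G(\nu-\lambda)$ for some $\lambda\le\nu$. If $w<\lambda$, then $\rho(w)\ge\sqrt c\,(\rho(\lambda)-\rho(w))$. In either case $w\gtrsim\lambda$. The hypothesis holds with an absolute constant $c$ for:

- $\lambda=\nu/2$, for the Laplace kernel, and for the other two kernels when $M\ge N$;
- $\lambda=M^2/(4N)$, for the Gaussian kernel with $\sqrt N\le M\le N$;
- $\lambda=M/4$, for the Cauchy kernel with $1\le M\le N$.

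This proves all the lower bounds. The upper bound $w\le N$ is automatic.

For the remaining upper bounds, let $\Lambda$ be $\max\{1,M^2/N\}$ for the Gaussian kernel and $\max\{1,M\}$ for the Cauchy kernel. Both $G(\nu+t)/G(\nu)$ and, for $t\le\nu$, $G(\nu)/G(\nu-t)$ are $\lesssim e^{-t/(2\Lambda)}$. By (4.1),
$$\rho(w)\lesssim\int_0^\infty e^{-t/(2\Lambda)}\,d\rho(t)\lesssim\rho(\Lambda).$$
Hence $w\lesssim\Lambda$. ∎

## E Main result for $d>1$

Let $N$ be even and $n=N^d$. An $\alpha$-perturbed grid now consists of the points $x_j=2\pi(j+\delta_j)/N$, with $j\in\{0,\dots,N-1\}^d$ and $\delta_j\in[-\alpha,\alpha]^d$. Consider the kernels
$$G[k]=\exp\big(-(|k|/M)^\gamma\big),$$
where $|k|$ is the Euclidean norm, and $\gamma=2$ (Gaussian) or $\gamma=1$ (Cauchy). Put $L=(N/M)^\gamma$. In this appendix, constants depend only on $d$ unless they carry a subscript $\alpha$. Recall that $\mathcal E^{\rm noisy}\le\sigma^2$ when $\alpha=0$.

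**Theorem E.1 (No safe displacement).** Let $d\ge2$. There are constants $c,C>0$ such that the following hold.

(a) Suppose that $Ce^{-L/30}\le\alpha<1/2$, and that the $\delta_j$ are independent and uniform on $[-\alpha,\alpha]^d$. With probability at least $1-e^{-cn}$ over the design,
$$\mathcal E^{\rm noisy}\ge c\,\sigma^2/\alpha^2.$$

(b) For each $0<\alpha<1/2$ there is $C_\alpha$ such that, whenever $L\ge C_\alpha$,
$$\sigma^2e^{L/20}\le\sup_X\mathcal E^{\rm noisy}\le\sigma^2e^{C_\alpha L},$$
where $X$ ranges over the $\alpha$-perturbed grids.

*Proof of (a).* By taking $C\ge1$, we may assume $L\ge1$. Let $E_j$ be the cube of side $2\pi/N$ centered at $2\pi j/N$. Applying the one-dimensional Sobolev inequality in each coordinate gives
$$\frac1n\sum_j\sup_{E_j}|g|^2\lesssim(1+D/N)^{2d}\|g\|^2\qquad(g\in\mathcal P_D).\tag{E.1}$$
Let $R_0$ denote sampling on the exact grid. Applying (E.1) to $\nabla g$ gives
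$$\|(R-R_0)g\|_n\lesssim\alpha\|g\|\qquad(g\in\mathcal P_N).\tag{E.2}$$

*Step 1: The corners of the cube.* Let $\Pi$ be the orthogonal projection of $\mathbb C^n$ onto the span of the vectors $R_0\phi_k$ with $|k_1-\nu|\le N/50$ and $|k_2-\nu|\le N/50$. Its diagonal entries all equal $\operatorname{rank}(\Pi)/n\gtrsim1$. Every frequency congruent modulo $N$ to such a $k$ has norm at least $0.48\sqrt2\,N>2N/3$. Hence
$$\Pi R_0g=0\qquad(g\in\mathcal P_{2N/3}).\tag{E.3}$$

*Step 2: Functions that vanish on the grid.* For $g\in\mathcal P_{N/10}$, put $Vg(x)=\sin(\nu x^{(1)})\,g(x)$, where $x^{(1)}$ is the first coordinate. Then $Vg\in\mathcal P_{3N/5}$. The operator $Y=RV$ satisfies
$$(Yg)_j=\pm\sin(\pi\delta_j^{(1)})\,g(x_j).$$
By (E.1), $\|Y\|\lesssim\alpha$.

Fix $|k|\le N/10$. The coordinates of $Y\phi_k$ are independent. Reversing the sign of $\delta_j^{(1)}$ preserves the law of the $j$th coordinate, and changes its value by an amount of modulus
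$$2\,|\sin(\pi\delta_j^{(1)})|\,\cos(2\pi k_1\delta_j^{(1)}/N)\gtrsim|\delta_j^{(1)}|.$$
So each coordinate has variance $\gtrsim\alpha^2$, and
$$\mathbb E\|\Pi Y\phi_k\|_n^2\ge\frac1n\sum_j\Pi_{jj}\operatorname{Var}\big((Y\phi_k)_j\big)\gtrsim\alpha^2.$$
Since $\dim\mathcal P_{N/10}\asymp n$, the variable $Z=\|\Pi Y\|_{\rm HS}^2$ has mean $\gtrsim\alpha^2n$.

Changing one $\delta_j$ replaces $Y$ by some $Y'$, where $Y-Y'$ has rank at most one and norm $O(\alpha)$. This changes $Z$ by at most $\|Y-Y'\|\,\|Y+Y'\|\lesssim\alpha^2$. By McDiarmid's inequality, $Z\gtrsim\alpha^2n$ with probability at least $1-e^{-cn}$.

*Step 3: The interpolant avoids the corners.* Let $g\in\mathcal P_{N/10}$ and $f=TYg$. By minimality,
$$\|f\|_{\mathcal H}\le\|Vg\|_{\mathcal H}\le e^{(3/5)^\gamma L/2}\|g\|.$$
Write $f=\sum_{l\ge0}f_l$, where $f_0\in\mathcal P_{2N/3}$ and, for $l\ge1$, $f_l$ has frequencies $2lN/3<|k|\le2(l+1)N/3$. For $l\ge1$ we have $(2l/3)^\gamma-(3/5)^\gamma\ge l/15$. So (E.1) gives
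$$\|R(f-f_0)\|_n\lesssim\sum_{l\ge1}l^de^{-lL/30}\|g\|\lesssim e^{-L/30}\|g\|.$$
By (E.3), $\Pi Yg=\Pi Rf=\Pi(R-R_0)f_0+\Pi R(f-f_0)$. With (E.2), this yields
$$\|\Pi Yg\|_n\lesssim\alpha\|TYg\|+e^{-L/30}\|g\|.$$
Square this and sum over $g=\phi_k$ with $|k|\le N/10$. On the event of Step 2,
$$\alpha^2n\lesssim\alpha^2\|TY\|_{\rm HS}^2+e^{-L/15}n\lesssim\alpha^4\|T\|_{\rm HS}^2+e^{-L/15}n.$$
For large $C$, the last term is absorbed by the left side. Thus $\|T\|_{\rm HS}^2\gtrsim n/\alpha^2$, and (2.1) proves (a).

*Proof of (b).* For the lower bound, apply (a) with the displacement $Ce^{-L/30}$, which is at most $\alpha$ for large $L$. Some design then has $\mathcal E^{\rm noisy}\gtrsim\sigma^2e^{L/15}$.

For the upper bound, let $\kappa(x)=\prod_{a=1}^d\kappa_q(x^{(a)})$, where $q$ is a power of two in $[A_\alpha N,2A_\alpha N]$. If the indices of two nodes differ by $l\ge1$ cyclically in some coordinate, then the nodes differ there by at least $2\pi(1-2\alpha)l/N$. So for large $A_\alpha$, the matrix $(\kappa(x_j-x_{j'}))$ has unit diagonal and off-diagonal row sums at most $1/2$. Its eigenvalues are at least $1/2$.

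The Fourier coefficients of $\kappa$ are $O(1/n)$ and vanish for $|k|>2\sqrt d\,q$. Comparing them with $G[k]$ shows that the kernel matrix $\mathbf K=(K(x_j,x_{j'}))$ has least eigenvalue $\gtrsim ne^{-C_\alpha L}$. Since $G\le1$,
$$\|Ty\|^2\le\|Ty\|_{\mathcal H}^2=y^*\mathbf K^{-1}y\lesssim e^{C_\alpha L}\|y\|_n^2.$$
After enlarging $C_\alpha$, (2.1) gives the upper bound. ∎
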